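# Optimizing Face Lengths Over All Embeddings of a Biconnected Planar Graph: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ assign a rational cost to each face length $3,4,5,\dots$ We ask for an embedding of a simple biconnected planar graph whose faces have least total cost, and we determine the complexity of this problem for every $f$.

Suppose that a linear function can be subtracted from $f$ so that, for every $c$, the lengths of cost at least $c$ form a residue class, a single number or the empty set. Then an optimal embedding can be found in polynomial time, given the values of $f$ up to the number of vertices. For every other $f$ the problem is NP-hard, even on graphs of bounded degree.

The algorithm rests on a structural fact: for any nested sequence of residue classes, a single embedding minimizes the number of faces with length in each class. Thus one can efficiently minimize the number of odd faces, the number of hexagons, or the power of 2 dividing the product of all face lengths. Maximizing the number of hexagons is NP-hard, and so is minimizing or maximizing the variance of the face lengths.

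## 1 Introduction

A *combinatorial embedding* of a planar graph records the cyclic order of the edges at each vertex in a crossing-free drawing. Throughout, $G$ is a simple biconnected planar graph with $n\ge3$ vertices, so every face is bounded by a cycle of length between 3 and $n$. All embeddings of $G$ have the same number of faces and the same total face length. They can differ greatly in how this length is distributed.

Mutzel and Weiskircher [12, 13] introduced the problem of finding an embedding whose face cycles have least total cost and formulated it as an integer linear program. They conjectured that face lengths are related to the quality of drawings, and their benchmark objective counts long faces. Woeginger [14] proved that minimizing the number of long faces is NP-hard. Da Lozzo, Jelínek, Kratochvíl and Rutter [1] showed that deciding whether all faces can have length at most $k$ is polynomial for $k\le4$ and NP-complete for $k\ge5$. They also studied embeddings whose faces all have the same length. Da Lozzo and Rutter [2] treated explicit lists of desired cycles. The number of odd faces has recently been used as a parameter for the independent set problem [6].

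We ask which objectives depending on face lengths are hard, and which need no integer programming at all. For a function $f:\{3,4,\dots\}\to\mathbb Q$, let $\mathrm{Emb}(f)$ be the problem of finding an embedding of $G$ that minimizes
$$\sum_{\text{faces }F} f(|F|).$$
Adding an affine function to $f$ changes this sum by the same amount in all embeddings.

Call a set of integers a *progression* if it is empty, a single number, or a residue class $r+m\mathbb Z$ with $m\ge1$. Call $f$ *arithmetic* if there is a rational $\sigma$ such that, for every $c$, the set
$$\{k\ge3 : f(k)-\sigma k\ge c\}$$
consists of the numbers $\ge3$ in some progression. We prove that $\mathrm{Emb}(f)$ is solvable in polynomial time from $G$ and $f(3),\dots,f(n)$ when $f$ is arithmetic, and that it is NP-hard otherwise. We know of no earlier classification of these objectives.

An arithmetic function may have infinitely many levels with arbitrary positive gaps between them. An example is the exponent of a fixed prime in $k$. One would expect to have to trade the levels against each other. We show that this is never necessary, because one embedding is optimal for all levels at once.

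Several ingredients have precedents. Recursion on the lengths of boundary paths is used in [1], and gadgets made of two parallel paths are used in [1, 2]. Lemma 1 is a many-valued relative of Lovász's antifactor theorem [11] and of Feder's algorithm for co-independent delta-matroids [5]; see also [9]. Our hardness proof follows Feder's principle that a failure of the exchange property allows a signal to be copied. The distance used in Section 4 counts breakpoints, as in sorting by reversals [10].

Section 2 recalls SPQR-trees and defines flips. Section 3 solves the problem for one residue class. Section 4 contains the main theorem, and Section 5 applies it to familiar objectives.

## 2 SPQR-trees

The SPQR-tree of $G$ has linear size and can be computed in linear time [3, 8]. Its leaves are the edges of $G$. Each inner node has a *skeleton*, which is one of the following:

- a cycle (S-node);
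- a bundle of at least three parallel edges (P-node);
- a simple triconnected planar graph (R-node).

The edges of a skeleton correspond to the tree edges at its node. Two adjacent inner nodes thus have a pair of twin edges. Gluing the skeletons along all twin edges and deleting these edges gives $G$. Each skeleton edge $e$ stands for the subgraph $\mathit{expand}(e)$ formed by the leaves beyond it. The embeddings of $G$ correspond to the choices of an embedding for every skeleton. An S-skeleton has one embedding, and an R-skeleton has two, which are mirror images.

Mirroring preserves face lengths, so the following description is convenient. Fix one embedding of each S- and R-skeleton, and give each tree edge two *labels*. A *layout* chooses an embedding of every P-skeleton. In every skeleton, it also places the two labels of each edge in the two faces at that edge, one in each.

When two embedded graphs are glued along an edge, their faces at this edge merge in pairs. Mirroring one of the graphs switches between the two possible pairings. Hence there is, up to mirror image, exactly one way to glue the skeletons so that faces with a common label merge. Up to mirror image, every embedding arises from a layout, and such a layout is easily computed.

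A *piece* is a face of a skeleton, identified with its node and its set of labels. A face of $G$ is then a maximal set of pieces connected through common labels. It contains at most one piece of each node. Its length is the number of its labels that belong to leaf edges of the tree.

At a P-node, a layout is a cyclic sequence of *items*, one for each skeleton edge $e$. The two labels of $e$ are the left and right *ends* of the item. The *value* of an end is the length of the path that $\mathit{expand}(e)$ contributes to the face with that label. It does not depend on the choices made at this node. The pieces are the *junctions* between consecutive items. We write $(x,y)$ for a junction between a right end of value $x$ and a left end of value $y$. Its face has length $x+y$.

A *flip* is one of two operations:

1. In an S- or R-skeleton, exchange the two labels of one edge.
2. In a P-skeleton, reverse a proper run of consecutive items, turning each of them around.

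A flip affects two faces of $G$. It preserves the sum of their lengths, and it preserves the lengths of all other faces.

## 3 Recursive construction of an optimal embedding for one residue class

In this section $m\ge1$ and $r\in\mathbb Z_m$ are given, and all lengths are read modulo $m$. A face is *bad* if its length is $r$. We minimize the number of bad faces in time polynomial in $n$ and $m$.

### 3.1 Intuition

Any change in the residue of a bad face repairs it. The change may spoil a neighbouring face, so a defect can be pushed around the dual graph. In a connected region of the dual where such changes cost nothing, all defects but one can be removed. The main work is to decide whether the last one can be removed too. P-nodes need a separate argument, because their items can also be permuted.

### 3.2 The subproblems

Root the SPQR-tree at a leaf. For any other node $\mu$, let $G_\mu$ be the subgraph formed by the leaves below $\mu$. We embed $G_\mu$ together with an edge representing its parent. Such an embedding has two boundary paths, of lengths $a$ and $b$, on the faces at the parent edge. All other faces are *inner* faces.

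A *context* is a pair $(t_1,t_2)\in\mathbb Z_m^2$. The *score* of an embedding in this context is
$$\#\{\text{bad inner faces}\}+[a+t_1=r]+[b+t_2=r].$$
We compute a family $\mathcal F_\mu$ consisting of one embedding of least score for every context, together with the mirror images. It has at most $2m^2$ members. For a leaf there is only one embedding. For the child of the root, the context $(1,1)$ gives an optimal embedding of $G$.

To compute $\mathcal F_\mu$, we may restrict every child $\nu$ to $\mathcal F_\nu$. Indeed, fixing everything outside $G_\nu$ defines a context for $\nu$, and the scores of $\mu$ and $\nu$ then differ by a constant. We can therefore replace the embeddings of the children one at a time without raising the score.

A *state* of a child $\nu$ is a pair $(a,b)$ of boundary lengths that occurs in $\mathcal F_\nu$. Its *cost* is the least number of bad inner faces among the members with these lengths. By mirror symmetry, $(b,a)$ is a state of the same cost. For each context, it remains to choose an embedding of the skeleton and a state for every child.

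### 3.3 S-nodes and R-nodes

We try each of the at most two embeddings of the skeleton. Passing to its dual and deleting the dual of the parent edge gives a problem of the following kind.

We have a loopless multigraph $H$ with a *target* $t_v\in\mathbb Z_m$ for each vertex. Each edge has a nonempty set of states, and a state gives a value in $\mathbb Z_m$ to each end of the edge. A *selection* picks one state per edge. A vertex is *bad* if the values it receives add up to its target. In our application, the target is $r$ for inner faces, and $r-t_1$ and $r-t_2$ for the two other faces.

To *fix* an edge in a state means to delete it and subtract its values from the targets. An edge is *flexible* if its states give at least two different values to each of its ends. An instance is *solvable* if some selection has no bad vertex.

**Lemma 1** *Let $H$ be connected, with all edges flexible. The following can be done in polynomial time.*

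*(a) Given a vertex $u$, find a selection in which no vertex other than $u$ is bad.*

*(b) Find a selection without bad vertices, or report that none exists.*

**Proof:** (a) Take a spanning tree rooted at $u$ and fix the other edges arbitrarily. Working from the leaves upwards, choose the state of the edge from each $v\ne u$ to its parent so that $v$ is not bad.

(b) It suffices to decide solvability. We can then fix the edges one by one, testing the components of what remains. Instances with at most one edge are checked directly.

First let $H$ be a block with at least two edges, so that every vertex $v$ has degree at least two and $H-v$ is connected. Suppose that $H$ is unsolvable. Take an edge $e=vu$ and fix the other edges at $v$ arbitrarily. By (a) applied to $H-v$, we can fix all remaining edges except $e$ so that no vertex other than $u,v$ is bad. Now $v$ is bad exactly when $e$ gives it a certain value $\alpha$, and $u$ is bad exactly when $e$ gives it a certain value $\beta$. Write the states of $e$ as $(x,y)$, with $x$ the value at $v$. Unsolvability implies that
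$$\text{every state of } e \text{ has } x=\alpha \text{ or } y=\beta. \tag{1}$$

Another edge at $v$ is flexible, so (1) holds for two pairs $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ with $\alpha_1\ne\alpha_2$. Then $\beta_1\neq\beta_2$, since otherwise all states would have $y=\beta_1$. The states of $e$ are therefore exactly $(\alpha_1,\beta_2)$ and $(\alpha_2,\beta_1)$.

Moreover, in every instance of (1) some state has $y\ne\beta$, and hence $x=\alpha$. So, whatever the states of the other edges at $v$, exactly one of the two states of $e$ makes $v$ bad. This holds for all $v$ and $e$. Thus, in an unsolvable block, each edge is a Boolean variable whose two states differ at both ends, and the bad choices at each vertex form a parity class.

These conditions are easy to test. At a vertex of degree two we try four choices. At a vertex of higher degree, let $d_i\ne0$ be the difference between the two values of the $i$-th edge. A parity class then contains choices with any prescribed states on two given edges, which forces $d_i+d_j=d_i-d_j=0$ for $i\ne j$. So the condition holds exactly when all $d_i$ equal $m/2$ and some choice is bad.

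If the conditions fail, the block is solvable. If they hold, the instance is a system of linear equations over $\mathrm{GF}(2)$.

Finally, let $H$ have an end block $B$ with cut vertex $u$. By (a), some selection on $B$ has no bad vertex in $B-u$. Let $a$ be its total contribution to $u$. Test whether $B$ is solvable when the target of $u$ is set to $a$.

- If it is, $B$ can make two different contributions to $u$ without a bad vertex in $B-u$. Apply (a) to the rest of $H$ with root $u$, and choose a contribution for which $u$ is not bad. So $H$ is solvable.
- If it is not, the contribution $a$ is forced. Delete $B-u$, subtract $a$ from $t_u$, and continue. ■

**Lemma 2** *Let the states have integer costs, and suppose that exchanging the two values of a state always gives a state of the same edge with the same cost. Then a selection minimizing the total cost plus the number of bad vertices can be found in polynomial time.*

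**Proof:** Shift the costs so that the cheapest states of every edge cost 0. Call an edge *rigid* if it has only one state of cost 0. By symmetry, the states of cost 0 make every other edge flexible.

Form $H_0$ by fixing the rigid edges in their states of cost 0 and allowing only states of cost 0 elsewhere. Call the unsolvable components of $H_0$ *blocked*, and let $b$ be their number. Lemma 1 identifies them.

A *link* is a rigid edge that joins two different blocked components and has a state of cost 1 differing from its state of cost 0 at both ends. Compute a maximum matching $M$ in the graph formed by the blocked components and the links [4]. We claim that the optimum is $b-|M|$.

To attain this value, solve the unblocked components. In each blocked component use Lemma 1(a), taking for $u$ the end of its link in $M$ if it has one. Exactly the $b$ chosen vertices are bad. Switching a link of $M$ to its state of cost 1 repairs two of them.

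For the lower bound, consider any selection. An edge in a state of positive cost *disturbs* a component of $H_0$ if it belongs to that component, or if it is rigid and its value at an end in that component has changed. An edge disturbs at most two components, and an undisturbed blocked component contains a bad vertex.

Let $M'$ be a maximal matching among the edges that cost 1 and disturb two blocked components. These edges are links. Charge each of the $b-2|M'|$ unmatched blocked components to a bad vertex in it or to an edge disturbing it. No edge of $M'$ is charged. An edge charged twice costs at least 2, by maximality. The objective is therefore at least
$$|M'|+(b-2|M'|)\ge b-|M|.\qquad■$$

### 3.4 P-nodes

We treat the parent edge as one more item, with end values $t_1,t_2$ and cost 0. Its direction does not matter, since the whole arrangement can be mirrored. Choosing the states gives a multiset $S$ of $q$ unordered pairs of residues. Let $\gamma(S)$ be the least number of bad junctions in a cyclic arrangement of $S$, and let $n_h$ be the number of ends of value $h$.

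Call a multiset of pairs *special* if there are residues $a\ne b$ with $a+b=r$ such that at most two of its ends have a value outside $\{a,b\}$.

**Lemma 3** *If $S$ is not special, then*
$$\gamma(S)=\max\bigl(\{0\}\cup\{n_h-q : 2h=r\}\bigr),$$
*and every arrangement that cannot be improved by at most two reversals is optimal.*

**Proof:** At least $n_h-q$ of the $q$ junctions are $(h,h)$, which gives the lower bound.

Take an arrangement that cannot be improved by at most two reversals, and suppose it has a bad junction $J_0=(b,a)$. Reversing the run from $J_0$ to another junction $J=(x,y)$ replaces these two by $(b,x)$ and $(a,y)$. If $x\ne a$ and $y\ne b$, neither is bad. Hence
$$\text{every junction } (x,y) \text{ other than } J_0 \text{ has } x=a \text{ or } y=b. \tag{2}$$
If $a=b$, every junction contains $a$. Then exactly $n_a-q$ junctions are bad, and we are done.

Let $a\ne b$, and call the junctions $(a,a)$ and $(b,b)$ *plain*. If $J=(a,y)$, reversing the run from $J_0$ to $J$ changes neither of these two junctions, so (2) holds again afterwards. The junctions inside the run thus satisfy (2) in both directions, which makes them plain. Symmetrically, if $J=(x,b)$, all junctions inside the run from $J$ to $J_0$ are plain.

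So a non-plain junction other than $J_0$ is the first one after $J_0$ or the last one before it. By (2), each has at most one end outside $\{a,b\}$. Then $S$ is special, a contradiction. ■

**Lemma 4** *States and an arrangement minimizing the total cost plus the number of bad junctions can be found in polynomial time.*

**Proof:** Define the *summary* of a special multiset to be the multiset itself. The summary of any other multiset is the list of the numbers $n_h$ with $2h=r$. There are at most two such $h$. There are $O(m^5q^3)$ special multisets with at most $q$ pairs, so the number of summaries is polynomial.

Submultisets of a special multiset are special. Hence the summary after adding a pair is determined by that pair and the previous summary. Process the items in turn, keeping a cheapest choice of states for every summary.

For a final summary that is not special, Lemma 3 gives $\gamma$, and local search gives an optimal arrangement. A special multiset has at most five distinct pairs. We arrange it by dynamic programming over linear sequences, recording how often each pair has been used and the values of the two outer ends. Finally we take the best summary. ■

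Lemmas 2 and 4 compute all the families $\mathcal F_\mu$, which proves the following.

**Proposition 1** *An embedding of $G$ with the fewest faces of length $r$ modulo $m$ can be found in time polynomial in $n$ and $m$.*

## 4 The main theorem and its proof

**Theorem 1** *Let $f:\{3,4,\dots\}\to\mathbb Q$, and consider $\mathrm{Emb}(f)$ on simple biconnected planar graphs.*

*(a) If $f$ is arithmetic, an optimal embedding can be computed in polynomial time from $G$ and $f(3),\dots,f(n)$.*

*(b) Otherwise $\mathrm{Emb}(f)$ is NP-hard, even when the maximum degree is bounded by an absolute constant.*

Write $N_K$ for the number of faces whose length lies in $K$. Part (a) comes from the following statement.

**Theorem 2** *Let $G$ be a simple biconnected planar graph, and let $K_1\supseteq\dots\supseteq K_s$ be progressions. Some embedding of $G$ minimizes $N_{K_1},\dots,N_{K_s}$ simultaneously. It can be computed in polynomial time from $G$ and the sets $K_i\cap\{3,\dots,n\}$.*

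There are four lemmas. The first two give Theorem 2, and the last two give Theorem 1(b).

### 4.1 One embedding for all levels

Fix $K=r+m\mathbb Z$, and again call a face bad if its length lies in $K$. A flip is *safe* if one of its two faces is bad beforehand, or if it leaves the residues of its two faces modulo $m$ unchanged.

**Lemma 5** *A safe flip does not increase $N_{K'}$ for any residue class $K'\supseteq K$.*

**Proof:** We have $K'=r+m'\mathbb Z$ with $m'\mid m$. The claim is clear if the residues are unchanged. Otherwise one of the two old lengths lies in $K'$, so an increase requires both new lengths to lie in $K'$. Their sum is then $2r$ modulo $m'$. The flip preserves this sum, so both old lengths lay in $K'$ as well. ■

Define the *distance* from a layout $\Lambda$ to a layout $\Lambda^*$ as the sum of two numbers:

- the number of edges of S- and R-skeletons whose labels are placed differently in the two layouts;
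- the number of junctions of $\Lambda$, regarded as pairs of labels, that are not junctions of $\Lambda^*$.

The distance is $O(n)$.

**Lemma 6** *If $N_K(\Lambda)>N_K(\Lambda^*)$, then some sequence of at most three safe flips applied to $\Lambda$ lowers $N_K$ or lowers the distance to $\Lambda^*$.*

**Proof:** Say that such a sequence *succeeds*. If all pieces of a face of $\Lambda$ are pieces of $\Lambda^*$, then it is also a face of $\Lambda^*$, with the same length. So some bad face of $\Lambda$ contains a piece $J$ that is not a piece of $\Lambda^*$.

If $J$ belongs to an S- or R-node, the labels of one of its edges are placed differently in the two layouts. Exchanging them is a safe flip, and it lowers the distance.

Now let $J$ be a junction of a P-node, and assume that no sequence of at most three safe flips succeeds. Cut the cyclic sequence at all junctions that do not occur in $\Lambda^*$. This gives *strips* $B_1,\dots,B_q$, numbered from left to right so that $J$ joins the right end of $B_q$ to the left end of $B_1$.

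The junctions of $\Lambda^*$ pair up the $2q$ ends of the strips. Since $J$ is not among them, $q\ge2$. No end is paired with the other end of its own strip, because $\Lambda^*$ arranges the items in a single cycle. We shall reverse only runs of whole strips, so no junction common to both layouts is lost.

Read all values modulo $m$, and write $J=(b,a)$, so that $a+b=r$. Using only that no sequence of at most two safe flips succeeds, we show:

> (∗) The left end of the first strip is paired with the right end of the $j$-th strip for some $j\ge2$, and the right ends of the first $j-1$ strips have value $a$. In particular, both ends of the first strip have value $a$.

Suppose that the left end of $B_1$ is paired with the left end of $B_j$. We call this the *easy position*. Reversing $B_1\dots B_{j-1}$ is safe, since it involves $J$, and it creates a junction of $\Lambda^*$. So one flip succeeds.

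The partner is therefore the right end of some $B_j$. Let $i<j$, let $(x,y)$ be the junction after $B_i$, and suppose that $x\ne a$. Reversing $B_{i+1}\dots B_q$ is safe and produces the junctions $(x,b)$ and $(y,a)$. If $y\ne b$, neither is bad, so $N_K$ drops. If $y=b$, the junction before $B_1$ is still bad and $B_j$ has been turned around, so we are in the easy position. In both cases at most two flips succeed. This proves (∗).

Now reverse a proper initial run of strips whose right end has value $a$. This flip changes no residue, so it is safe, and the junction before the first strip is still $(b,a)$. Since the flip does not succeed, the strips remain the same. No two further safe flips succeed, so (∗) also holds for the new arrangement.

Apply this to the run $B_1$. We find that the other end of $B_1$ is paired with the right end of some $B_{j'}$, where $j'\ge2$ and $j'\ne j$. Put $i=\min\{j,j'\}$. By (∗) for the arrangement in which the partner has the larger index, the right end of $B_i$ has value $a$.

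We may thus reverse $B_1\dots B_i$ in the original arrangement, which brings $B_i$ to the front. By (∗), both ends of $B_i$ have value $a$.

Return to the original arrangement. If $i=j'$, reverse $B_1$. Then reverse $B_i$. Neither flip changes a residue, and we arrive in the easy position. So at most three safe flips succeed, a contradiction. ■

**Proof of Theorem 2:** Only lengths in $\{3,\dots,n\}$ matter. Discard every progression that misses this range or meets it in the same set as its predecessor.

A progression with at least two elements in the range is a residue class of modulus less than $n$, which can be read off from those elements. Only the last progression can have exactly one element $k_0$ in the range. In that case replace it by $k_0+nm'\mathbb Z$, where $m'$ is the preceding modulus, or 1 if there is none. We now have nested residue classes with moduli at most $n^2$.

Start with any layout $\Lambda$ and treat $i=1,2,\dots$ in order. Compute a layout $\Lambda^*$ minimizing $N_{K_i}$ by Proposition 1. While $N_{K_i}(\Lambda)>N_{K_i}(\Lambda^*)$, apply Lemma 6 with $K=K_i$, finding the flips by exhaustive search.

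By Lemma 5, each round lowers the pair ($N_{K_i}$, distance) lexicographically, so there are $O(n^2)$ rounds. By the same lemma, $N_{K_1},\dots,N_{K_{i-1}}$ never increase, so they stay minimal. ■

### 4.2 All other cost functions are hard

**Lemma 7** *If $f$ is not arithmetic, there are integers $k,l\ge3$ and $d\ge1$ and a rational $\sigma$ such that $g(x)=f(x)-\sigma x$ satisfies*
$$g(k)=\min\{g(k+d),\,g(k+2d)\},\qquad g(l+2d)<\min\{g(l),\,g(l+d)\}. \tag{3}$$

**Proof:** Write $f[x,y]=(f(y)-f(x))/(y-x)$, and put
$$s_d^+(k)=\min\{f[k,k+d],\,f[k,k+2d]\},$$
$$s_d^-(l)=\max\{f[l,l+2d],\,f[l+d,l+2d]\}.$$
If $s_d^+(k)>s_d^-(l)$ for some $d,k,l$, then $\sigma=s_d^+(k)$ gives (3). We assume that this never happens and show that $f$ is arithmetic.

For every $d$ there is then a real $\sigma_d$ with $s_d^+(k)\le\sigma_d\le s_d^-(k)$ for all $k\ge3$. For $g_d(x)=f(x)-\sigma_dx$, this says that
$$g_d(k)\ge\min\{g_d(k+d),g_d(k+2d)\},\qquad g_d(k+2d)\ge\min\{g_d(k),g_d(k+d)\}.$$
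Let $M_d(k)=\min\{g_d(k),g_d(k+d)\}$. The first inequality gives $M_d(k)\ge M_d(k+d)$, and the second gives the reverse. So $M_d(k)$ depends only on $k$ modulo $d$.

It follows that $g_d$ is bounded below and takes the value $M_d(3)$ infinitely often. Hence $\sigma_d$ is rational and equals $\liminf_{k\to\infty} f(k)/k$. In particular, all the $g_d$ are the same function $g$.

Suppose that $A=\{k\ge3: g(k)\ge c\}$ has at least two elements. Choose $k,k+d\in A$ with $d\ge1$ minimal. Then $M_d(k)\ge c$, so $A$ contains every $k'\ge3$ congruent to $k$ modulo $d$. Any further element would be at distance less than $d$ from one of these. Thus $f$ is arithmetic. ■

**Lemma 8** *If (3) holds, then $\mathrm{Emb}(f)$ is NP-hard on simple biconnected planar graphs whose maximum degree is at most an absolute constant.*

**Proof:** We reduce from minimum vertex cover in planar graphs of maximum degree three, which is NP-hard [7]. Let $H$ be such a graph, drawn in the plane. We may assume that it is connected and has an edge.

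*Triangles.* We glue together triangles, each with two *thin* sides and one *thick* side. Sides are glued only to sides of the same kind. Each side gives its triangle a value 0 or 1, which stands for a length:

| | value 0 | value 1 |
|---|---|---|
| thin side | $1$ | $1+d$ |
| thick side | $k-2$ | $l-2$ |

By (3) we have $k\ne l$. A side shared by two triangles is *movable*: it gives 1 to one of them and 0 to the other, in either way. Every other side has a prescribed value.

A triangle with thin values $y_1,y_2$ and thick value $z$ has length $k+d(y_1+y_2)$ if $z=0$, and length $l+d(y_1+y_2)$ if $z=1$. Define its *penalty* by
$$\psi(y_1,y_2;0)=g(k+d(y_1+y_2))-g(k),$$
$$\psi(y_1,y_2;1)=g(l+d(y_1+y_2))-g(l+2d).$$
The total length of the triangles does not depend on the choices, and neither does the number of triangles with $z=1$. So their total $f$-cost is their total penalty plus a constant. By (3):

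- $\psi\ge0$, and $\psi(0,0;0)=\psi(1,1;1)=0$;
- $\psi(y_1,y_2;1)>0$ unless $y_1=y_2=1$;
- $\psi(1,1;0)=0$ (case I), or else $\psi(1,0;0)=\psi(0,1;0)=0$ (case II).

*Caps.* A cap is glued to a thick side and accepts either value with penalty 0. In case I, it is one triangle whose thin values are prescribed to be 1.

In case II, it is a triangle with a further triangle on each of its thin sides, and all outer sides of these two have value 0. The first triangle can then take the state $(z,z;z)$ for either $z$. The other two have states $(1-z,0;0)$, of penalty 0.

*Wheels.* A wheel consists of four triangles $I,O_1,D,O_2$, in this order around a common vertex. Its spokes are thin, its rim sides are thick, and the rim side of $D$ is capped. The rim side of $I$ is the *input*, and it is *active* if it gives $I$ the value 1. The rim sides of $O_1,O_2$ are the *outputs*, and an output is *active* if it gives its triangle $O_i$ the value 0. So an output glued to the input of another wheel is active exactly when that input is.

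If the input is active and the penalty is 0, then both outputs are active. Indeed, $I$ must have the state $(1,1;1)$. Each $O_i$ then has a thin value 0, which forces its thick value to be 0.

Let $\varepsilon>0$ be the least total penalty of the four triangles when the input is active and some output is inactive. By symmetry, this value can be attained with either prescribed output inactive.

The following situations are possible with penalty 0.

1. The input and both outputs are active. Give $I,D$ the state $(1,1;1)$ and $O_1,O_2$ the state $(0,0;0)$.
2. The input and both outputs are inactive. Exchange these two states.
3. The input is inactive and one prescribed output, say that of $O_1$, is active. Start from situation 2 and change the thick value of $O_1$ to 0. In case II, also switch the spoke between $O_1$ and $D$.

A *relay* is a wheel with one of its outputs capped.

*Vertex gadgets.* The gadget of a vertex $v$ starts with a relay whose input is prescribed to be active. Its output is branched into $\deg(v)$ outputs by $\deg(v)-1$ wheels. Each of these outputs is continued through two more relays, and the final output is a *port*.

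In a wheel, each output meets the input in one vertex, and the two outputs use different vertices of the input. We can therefore choose the output of the second relay to be disjoint from the input of the first. The gadget is then a triangulated disc of bounded size whose graph is simple. Its ports are pairwise vertex-disjoint boundary edges.

For each edge $uv$ of $H$, glue a port of $u$ to a port of $v$, following the drawing of $H$. The common side is movable, so exactly one of the two ports is active.

*The least penalty is $\varepsilon$ times the size of a minimum vertex cover.* Given any choice of values, let $X$ be the set of vertices whose gadget contains a wheel with an active input and an inactive output. All ports of a vertex outside $X$ are active. So $X$ is a vertex cover, and the penalty is at least $\varepsilon|X|$.

Conversely, let $X$ be a vertex cover. For $v\notin X$, put all wheels in situation 1. For $v\in X$, pay $\varepsilon$ in the first relay to make its output inactive, and put the other wheels in situation 2. For each edge with both ends in $X$, put one of its two last relays in situation 3. The total penalty is $\varepsilon|X|$.

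*The graph.* Two gadgets share at most one edge and its two ends, and every vertex lies in at most two gadgets. Their union is therefore a simple graph. It triangulates a sphere with holes, and the holes are bounded by disjoint cycles.

Into each hole put a new cycle of the same length. Join it to the boundary by a band of triangles, as in an antiprism, and triangulate its inside in zigzag fashion. The result is a simple triangulation of the sphere, which is triconnected. Its degree is bounded by an absolute constant.

Replace each side with a prescribed value by a path of the corresponding length. Replace each movable side by two parallel paths, one of each of its two lengths. These lengths differ, so the resulting graph $G$ is simple. It is also biconnected and of bounded degree.

The SPQR-tree of $G$ has one R-node, and one P-node with three edges for each movable side. Up to mirror image, the embeddings of $G$ are thus exactly the choices of values. The faces between parallel paths and the faces inside the holes have constant lengths. Hence the cost of an embedding is its penalty plus a constant, and this constant can be computed from a fixed finite set of values of $f$. ■

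**Proof of Theorem 1:** Part (b) follows from Lemmas 7 and 8.

For (a), let $g(k)=f(k)-\sigma k$ be as in the definition of an arithmetic function. Let $c_0<c_1<\dots<c_s$ be the values of $g$ on $\{3,\dots,n\}$. The sets $\{k\ge3:g(k)\ge c_i\}$ come from nested progressions $K_i$. The cost of an embedding is
$$2\sigma|E(G)|+c_0\bigl(|E(G)|-n+2\bigr)+\sum_{i=1}^s(c_i-c_{i-1})\,N_{K_i}.$$
The embedding of Theorem 2 minimizes every term. ■

## 5 Consequences for particular objectives

All statements below concern simple biconnected planar graphs.

A progression containing two consecutive numbers contains all integers. So if $f$ is arithmetic, then $g(k)=f(k)-\sigma k$ attains its minimum at one of any two consecutive lengths. This makes Theorem 1 easy to apply.

**Counting faces.** If $f$ is bounded and arithmetic, then $\sigma=0$. Hence minimizing the number of faces with length in a fixed set $A\subseteq\{3,4,\dots\}$ is polynomial if $A$ consists of the numbers $\ge3$ in a progression, and NP-hard otherwise. We can find an embedding with the fewest odd faces, the most odd faces, or the fewest faces of a given length. It is NP-hard to maximize the number of faces of any fixed length $k\ge3$, or to minimize the combined number of faces of two fixed distinct lengths. Woeginger's hardness result for long faces [14] is another special case.

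**Convex and concave costs.** A convex $g$ that attains its minimum at one of any two consecutive lengths is constant from 4 on. A concave $g$ with this property is constant. So every non-affine concave cost is NP-hard, as is every convex cost that is not affine on $\{4,5,\dots\}$. In particular, minimizing and maximizing the variance of the face lengths are both NP-hard.

The remaining convex costs are an affine function plus a nonnegative charge for triangles, and they are arithmetic. One of them is $\max\{0,k-4\}$. Its minimization extends, for simple graphs, the test in [1] for an embedding with all faces of length at most four.

**Divisibility.** For a fixed prime $p$, the exponent of $p$ in $k$ is arithmetic. So the power of $p$ dividing the product of all face lengths can be minimized in polynomial time. The classes must be nested for such a combination to be easy. The number of even faces and the number of faces of length divisible by three can each be minimized in polynomial time, but minimizing their sum is NP-hard.

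We have not tried to reduce the exponent of the running time. The degree bound in Lemma 8 is larger than four, so the classification for graphs of maximum degree four, which arise in orthogonal drawing, is not settled here. Neither is the case of graphs with cut vertices.
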